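# A Short Proof of the Asymptotic Normality of Complex-Valued *S*-Estimators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Sensor array processors need estimates of location and scatter that tolerate outliers, and complex-valued $S$-estimators supply them. Fishbone and Mili showed that these estimates are jointly asymptotically normal for independent samples from a circular complex elliptically symmetric distribution with a non-increasing density generator. Their theorem assumes a $\rho$ function that is twice continuously differentiable, eventually constant, tuned for consistency, and nondegenerate at the model. This paper gives a short, self-contained proof of that theorem under the same assumptions. Uniqueness follows by integrating one scalar inequality, existence and consistency follow from bounded convergence, and the limit law follows from one derivative. No result on real-valued $S$-estimators, general limit theorem for $M$-estimators, or empirical process bound is used. The same argument gives the influence functions.

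**INDEX TERMS** Asymptotic normality, complex elliptically symmetric distribution, complex-valued S-estimator, influence function, robust estimation of multivariate location and scatter.

## I. INTRODUCTION

Adaptive beamformers, detectors, and direction finders are built from estimated means and covariance matrices of complex-valued data. Such data are often heavy-tailed or contaminated, so the sample estimators are replaced by robust ones [1]. The $S$-estimators of Rousseeuw and Yohai [2] and Davies [3] are attractive here because their breakdown point can approach $1/2$ in every dimension. Fishbone and Mili [4] defined them for complex data. Their main theorem [4, Th. 5] gives the joint limit law of the location and scatter estimates.

The proof in [4] follows a route developed for $M$-estimators in [5], [6]. It embeds the data in $\mathbb R^{2p}$, introduces two auxiliary real $S$-estimators, and compares them with the complex one through two vectorized Taylor expansions. It then invokes Lopuhaä's limit theorem for real $S$-estimators [7] and maps the result back. For uniqueness, existence, and consistency, it refers to the arguments of Davies [3]. Another available route is to regard Hermitian matrices as a linear structure on real ones and apply the theory of Lopuhaä, Gares, and Ruiz-Gazen [8] (see also [9]). That theory covers many more models. However, it also takes uniqueness from [3], it obtains compactness through separate bounds on the extreme eigenvalues and the location, and its consistency theorem assumes that $\rho$ increases strictly up to its cutoff.

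This paper proves [4, Th. 5] directly, together with the uniqueness, existence, and consistency on which it rests. The unknown is taken to be the affine map that whitens the data, and three simplifications follow. First, uniqueness reduces to a scalar inequality and a change of variables. Second, a diverging sequence of affine maps has a subsequence that sends almost every point to infinity, which gives compactness without eigenvalue estimates. Third, the estimating equation can be normalized so that its derivative is $(m,H)\mapsto(m,2H)$. No auxiliary estimator is needed, and no Kronecker-structured matrix has to be inverted.

Several ingredients are borrowed. The affine parameterization is standard for minimum volume ellipsoids [10, Sec. 8.4]. The scalar inequality is a form of Young's inequality, and its integral is a case of the Hardy–Littlewood rearrangement inequality [11], whose equality cases are studied in [12]. We have not seen it used to prove Davies' uniqueness theorem, which was extended to other distributions in [13]. Normalizing a diverging parameter is a familiar device in robust regression. The linearization in Lemma 3 is the classical mean-value argument, in the form that Fasano et al. [14] call weak differentiability. Dümbgen, Pauly, and Schweizer [15] treat $M$-functionals of scatter in the same spirit and also perturb by matrix exponentials. The two-constant form of the limiting covariance goes back to Tyler [16]; see [17] for the complex case.

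Section II records the facts needed from probability. Section III defines the estimators, and Section IV states and proves their properties. Section V concludes, and two brief calculations are given in the Appendix.

We write $X^\top$, $X^{\mathsf H}$, $|X|$, and $\operatorname{Tr}(X)$ for the transpose, conjugate transpose, determinant, and trace. The traceless part of a $p\times p$ matrix is $X^\circ=X-\operatorname{Tr}(X)I/p$. The commutation matrix $K$ satisfies $K\operatorname{vec}(X)=\operatorname{vec}(X^\top)$. Norms are Euclidean, matrix square roots are Hermitian, and derivatives are taken over the reals. The derivative of $\psi$ at $z$ in the direction $v$ is $\psi'(z)[v]$. Expectation under $G$ is $\mathrm E_G$, and the subscript is dropped at the model distribution. Finally, $\mathbb C\mathcal N(0,\Gamma)$ is the circular complex normal law, and $\mathcal{GCN}(0,\Gamma,C)$ is the complex normal law with covariance $\Gamma$ and pseudo-covariance $C$.

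## II. ELLIPTICALLY SYMMETRIC DISTRIBUTIONS

Let $\mu\in\mathbb C^p$, and let $\Sigma$ be Hermitian positive definite. The circular complex elliptically symmetric distribution $F=\mathrm{CES}(\mu,\Sigma,\varphi_p,p)$ has density $|\Sigma|^{-1}\varphi_p(d)$, where

$$d=d(x,\mu,\Sigma)=(x-\mu)^{\mathsf H}\Sigma^{-1}(x-\mu)$$

and the normalizing constant is included in $\varphi_p$. In polar coordinates, $\Sigma^{-1/2}(x-\mu)=\sqrt d\,u$, with $u$ uniform on the unit sphere and independent of $d$.

Multiplication by a phase preserves the law of $u$. Hence, a monomial with unequal numbers of conjugated and unconjugated entries of $u$ has mean zero. Moreover, for every $p\times p$ matrix $H$,

$$\mathrm E[uu^{\mathsf H}]=\frac Ip,\qquad \mathrm E\big[(u^{\mathsf H}Hu)\,uu^{\mathsf H}\big]=\frac{H+\operatorname{Tr}(H)I}{p(p+1)}.\tag{1}$$

Indeed, for a standard complex Gaussian vector $g=\|g\|u$, the corresponding moments are $I$ and $H+\operatorname{Tr}(H)I$, while $\mathrm E\|g\|^2=p$ and $\mathrm E\|g\|^4=p(p+1)$.

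Besides bounded convergence, Slutsky's theorem, and the central limit theorem, we use two textbook facts about distributions on $\mathbb C^p$.

- The empirical distributions of an i.i.d. sequence from $F$ converge weakly to $F$ almost surely (Varadarajan [18, Th. 11.4.1]).
- If $F_n\to F$ weakly, there are random vectors $y_n\sim F_n$ and $y\sim F$ on one probability space with $y_n\to y$ almost surely (Skorokhod [18, Th. 11.7.2]).

Whenever a sequence $F_n\to F$ is fixed below, $y_n$ and $y$ denote such vectors.

## III. COMPLEX-VALUED *S*-ESTIMATORS

Let $\rho$ be a nondecreasing real function on $[0,\infty)$, with $\rho(0)=0$ and $\rho(s)=\rho(\infty)$ for all $s\ge c$, where $c$ is finite. Its weight function is $w=\rho'$. Let $b$ and $\sigma>0$ be constants.

*Definition 1 (Complex S-estimates):* An $S$-estimate at a distribution $G$ is any pair $(\widehat\mu,\widehat\Sigma)$, with $\widehat\mu\in\mathbb C^p$ and $\widehat\Sigma$ Hermitian positive definite, that minimizes $|\widehat\Sigma|$ subject to

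$$\mathrm E_G\big[\rho\big(d(x,\widehat\mu,\widehat\Sigma)/\sigma\big)\big]\le b.\tag{2}$$

When $G$ is the empirical distribution of $x_1,\dots,x_n$, this is [4, Def. 1].

## IV. PROPERTIES OF COMPLEX-VALUED *S*-ESTIMATORS

Write $t=d/\sigma$, and define

$$\begin{aligned}
\omega_2&=\mathrm E\big[w(t)+p^{-1}t\,w'(t)\big],\\
\lambda_1&=2\,\mathrm E\big[(p+1)\,t\,w(t)+t^2w'(t)\big],\\
\lambda_2&=\mathrm E[t\,w(t)].
\end{aligned}\tag{3}$$

The assumptions of [4, Th. 5] are the following.

**(A0)** The $x_i$ are i.i.d. from $F=\mathrm{CES}(\mu,\Sigma,\varphi_p,p)$, and $b=\mathrm E[\rho(t)]$. The generator $\varphi_p$ is non-increasing, and $\varphi_p(d)$ and $-\rho(d/\sigma)$ have a common point of decrease.

**(A1)** The functions $w$ and $w'$ are bounded and continuous, $\omega_2>0$, and $\lambda_1>0$.

In the proofs, we replace $x$ by $(\sigma\Sigma)^{-1/2}(x-\mu)$ and use (2) with $\sigma=1$. Substitution in (2) shows that the original estimates are recovered from the standardized ones by

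$$(\widehat\mu,\widehat\Sigma)\mapsto\big(\mu+(\sigma\Sigma)^{1/2}\widehat\mu,\ \Sigma^{1/2}\widehat\Sigma\,\Sigma^{1/2}\big).\tag{4}$$

In the standardized model, $x=\sqrt t\,u$ has density $\varphi(\|x\|^2)$, where $\varphi(s)=\sigma^p\varphi_p(\sigma s)$. The common point of decrease gives a $t_0>0$ such that

$$\varphi(r)>\varphi(s)\quad\text{and}\quad\rho(r)<\rho(t_0)<\rho(s)\qquad\text{whenever }0\le r<t_0<s.\tag{5}$$

Thus, on $(0,t_0)$, $\varphi$ is positive and $w$ does not vanish identically, so $\lambda_2>0$. The nondecreasing function $s\mapsto\mathrm E[\rho(st)]$ has value $b$ and derivative $\lambda_2$ at $s=1$. Therefore,

$$\mathrm E[\rho(st)]<b<\rho(\infty)\qquad\text{for }0<s<1.\tag{6}$$

Let $\mathcal V$ be the real vector space of pairs $\theta=(a,A)$, with $a\in\mathbb C^p$ and $A$ Hermitian, and write $\theta x=Ax+a$. We identify $(\widehat\mu,\widehat\Sigma)$ with its whitening map, given by $A=\widehat\Sigma^{-1/2}$ and $a=-A\widehat\mu$. Then $d(x,\widehat\mu,\widehat\Sigma)=\|\theta x\|^2$, and the true parameter is $\theta_0=(0,I)$. The $S$-estimates at $G$ are the nonsingular maximizers of $|A|$ over

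$$\Theta(G)=\big\{\theta\in\mathcal V:\ A\text{ is positive semi-definite},\ \mathrm E_G[\rho(\|\theta x\|^2)]\le b\big\}.$$

This set is closed, by bounded convergence.

### A. BASIC PROPERTIES

The next two results are stated under both sets of assumptions, which is the case needed for asymptotic normality.

*Theorem 1 (Uniqueness):* Under (A0) and (A1), in the standardized model, $\theta_0$ is the only $\theta\in\Theta(F)$ with $|A|\ge1$.

*Proof:* Let $R(r)=\int_r^\infty\varphi(s)w(s)\,\mathrm ds$. Since $0\le R\le\rho(\infty)\varphi$, the integral $M=\int_{\mathbb C^p}R(\|x\|^2)\,\mathrm dx$ is finite and nonnegative. For $r,q>0$, put

$$D(r,q)=\varphi(r)\big[\rho(q)-\rho(r)\big]+R(q)-R(r)=\int_r^q\big[\varphi(r)-\varphi(s)\big]w(s)\,\mathrm ds.$$

Because $\varphi$ is non-increasing, $D(r,q)\ge0$ whichever of $r$ and $q$ is larger. By (5), $D(r,q)>0$ when $r<t_0<q$.

Take $\theta\in\Theta(F)$ with $|A|\ge1$. The real Jacobian determinant of $x\mapsto\theta x$ is $|A|^2$, so

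$$\int_{\mathbb C^p}D\big(\|x\|^2,\|\theta x\|^2\big)\,\mathrm dx=\mathrm E\big[\rho(\|\theta x\|^2)\big]-b+\big(|A|^{-2}-1\big)M\le0.\tag{7}$$

The open set $\{x:\|x\|^2<t_0<\|\theta x\|^2\}$ therefore has measure zero, and so it is empty. By continuity, $\theta$ maps the ball $\|x\|^2\le t_0$ into itself. Let $\alpha\ge1$ be the largest eigenvalue of $A$, and let $v$ be a corresponding eigenvector with $\|v\|^2=t_0$. Then

$$\alpha^2t_0+\|a\|^2=\tfrac12\big(\|a+Av\|^2+\|a-Av\|^2\big)\le t_0.$$

Hence $a=0$ and $\alpha=1$, and $|A|\ge1$ forces $A=I$. ■

*Theorem 2 (Existence and consistency):* Under (A0) and (A1), in the standardized model, let $F_n\to F$ weakly. Then an $S$-estimate at $F_n$ exists for all large $n$, and every choice $\theta_n=(a_n,A_n)$ of these estimates converges to $\theta_0$.

*Proof:* Suppose that, along a subsequence, there are $\eta_n\in\Theta(F_n)$ with $\|\eta_n\|\to\infty$. Along a further subsequence, $\eta_n/\|\eta_n\|\to\eta\ne0$. A nonzero affine map vanishes only on a null set, so $\eta y\ne0$ and $\|\eta_ny_n\|\to\infty$ almost surely. Then

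$$b\ge\mathrm E\big[\rho(\|\eta_ny_n\|^2)\big]\to\rho(\infty),$$

which contradicts (6). Thus, for large $n$, the closed sets $\Theta(F_n)$ lie in one bounded set.

For each $s\in(0,1)$, (6) shows that these sets eventually contain $(0,\sqrt s\,I)$. Hence, maximizers exist for large $n$, and they satisfy $\liminf|A_n|\ge1$. Any limit point of $\theta_n$ therefore has $|A|\ge1$. It also lies in $\Theta(F)$, by bounded convergence in $\mathrm E[\rho(\|\theta_ny_n\|^2)]\le b$. By Theorem 1, it is $\theta_0$. ■

### B. ASYMPTOTIC NORMALITY

The following is the theorem of Fishbone and Mili [4, Th. 5].

*Theorem 3 (Asymptotic normality):* Under (A0) and (A1), let $(\widehat\mu_n,\widehat\Sigma_n)$ be any measurable choice of $S$-estimates from $x_1,\dots,x_n$, defined arbitrarily when none exists. Then

$$\sqrt n\,\big(\widehat\mu_n-\mu,\ \operatorname{vec}(\widehat\Sigma_n-\Sigma)\big)\xrightarrow{d}(\xi_1,\xi_2),$$

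where $\xi_1\sim\mathbb C\mathcal N(0,\Gamma_\mu)$ and $\xi_2\sim\mathcal{GCN}(0,\Gamma_\Sigma,\Gamma_\Sigma K)$ are independent, and

$$\Gamma_\mu=\frac{\omega_1}{\omega_2^2}\,\Sigma,\qquad \Gamma_\Sigma=\zeta_1\,\Sigma^\top\otimes\Sigma+\zeta_2\operatorname{vec}(\Sigma)\operatorname{vec}(\Sigma)^{\mathsf H}.$$

The constants are given by (3) and

$$\begin{aligned}
\omega_1&=p^{-1}\,\mathrm E\big[d\,w^2(t)\big],\\
\zeta_1&=4p(p+1)\,\lambda_1^{-2}\,\mathrm E\big[t^2w^2(t)\big],\\
\zeta_2&=\lambda_2^{-2}\,\mathrm E\big[(\rho(t)-b)^2\big]-p^{-1}\zeta_1.
\end{aligned}$$

### C. PROOF OF THEOREM 3

We show that the estimation error is, to first order, the sample mean of a bounded function. The lemmas assume (A0) and (A1) and refer to the standardized model.

#### 1) DEFINITIONS

Define $\psi=(\psi_1,\psi_2):\mathbb C^p\to\mathcal V$ by

$$\begin{aligned}
\psi_1(z)&=\frac{w(\|z\|^2)}{\omega_2}\,z,\\
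\psi_2(z)&=\frac{2p(p+1)}{\lambda_1}\,w(\|z\|^2)\,(zz^{\mathsf H})^\circ+\frac{\rho(\|z\|^2)-b}{\lambda_2}\,I.
\end{aligned}\tag{8}$$

This function is continuously differentiable, and it is constant for $\|z\|^2\ge c$. Phase invariance, (1), and the value of $b$ give $\mathrm E[\psi(x)]=0$. Let $J$ be the invertible linear map on $\mathcal V$ given by $J(m,H)=(m,2H)$.

#### 2) LINEARIZATION OF THE ESTIMATES

*Lemma 1 (Estimating equation):* Every $S$-estimate $\theta$ at a distribution $G$ satisfies $\mathrm E_G[\psi(\theta x)]=0$.

*Proof:* Put $z=\theta x$ and, for $(m,H)\in\mathcal V$, let

$$Q(m,H)=\mathrm E_G\big[\rho(\|e^Hz+m\|^2)\big].$$

The argument of $\rho$ is a squared Mahalanobis distance of $x$ for the scatter matrix $(Ae^{2H}A)^{-1}$, whose determinant is $e^{-2\operatorname{Tr}(H)}|\widehat\Sigma|$. By minimality, $Q>b$ when $\operatorname{Tr}(H)>0$. By continuity, $Q\ge b$ when $\operatorname{Tr}(H)=0$. Since $Q(0,0)\le b$, we have $Q(0,0)=b$, and the origin minimizes $Q$ on the subspace $\operatorname{Tr}(H)=0$.

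Near the origin, the integrand is constant for $z$ outside a fixed ball, so we may differentiate under the expectation. For every $m$ and every traceless Hermitian $H$, this gives

$$\mathrm E_G\big[w(\|z\|^2)\big(\operatorname{Re}(m^{\mathsf H}z)+z^{\mathsf H}Hz\big)\big]=0.$$

Thus $w(\|z\|^2)z$ and $w(\|z\|^2)(zz^{\mathsf H})^\circ$ have mean zero under $G$. So does $\rho(\|z\|^2)-b$, because $Q(0,0)=b$. ■

*Lemma 2 (Derivative):* For every $\eta\in\mathcal V$, $\mathrm E\big[\psi'(x)[\eta x]\big]=J\eta$.

*Proof:* This is the product rule combined with (1); see Appendix A. ■

*Lemma 3 (Linearization):* Let $F_n\to F$ weakly, and put $\bar\psi_n=\mathrm E_{F_n}[\psi(x)]$. Then any $S$-estimates at $F_n$ satisfy

$$(\widehat\mu_n,\ \widehat\Sigma_n-I)=\bar\psi_n+o(\|\bar\psi_n\|).$$

*Proof:* Let $\theta_{n,s}=\theta_0+s(\theta_n-\theta_0)$. Lemma 1 and the fundamental theorem of calculus give

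$$0=\bar\psi_n+J_n(\theta_n-\theta_0),\qquad\text{where}\quad J_n\eta=\int_0^1\mathrm E\big[\psi'(\theta_{n,s}y_n)[\eta y_n]\big]\,\mathrm ds.\tag{9}$$

By Theorem 2, $\theta_{n,s}\to\theta_0$ uniformly in $s\in[0,1]$. For fixed $\eta$, the quantity inside the expectation therefore tends to $\psi'(y)[\eta y]$ almost surely. It is uniformly bounded for large $n$, because it vanishes unless $\|\theta_{n,s}y_n\|^2\le c$, and this confines $y_n$ to a fixed ball. By bounded convergence and Lemma 2, $J_n\to J$. Hence,

$$\theta_n-\theta_0=-J^{-1}\bar\psi_n+o(\|\bar\psi_n\|).$$

The map $\theta\mapsto(\widehat\mu,\widehat\Sigma)=(-A^{-1}a,A^{-2})$ has derivative $-J$ at $\theta_0$, and the lemma follows. ■

#### 3) ASYMPTOTIC DISTRIBUTION

By Varadarajan's theorem, Theorem 2 and Lemma 3 apply almost surely to the empirical distributions, for which $\bar\psi_n=n^{-1}\sum_i\psi(x_i)$. The summands are i.i.d., bounded, and centered. By the central limit theorem and Slutsky's theorem, $\sqrt n\,(\widehat\mu_n,\widehat\Sigma_n-I)$ has a centered Gaussian limit with the second moments of $\psi(x)$.

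The function $\psi_1$ is odd and $\psi_2$ is even. Their real coordinates are therefore uncorrelated, so the two parts of the limit are independent. Phase invariance and (1) give

$$\mathrm E[\psi_1\psi_1^\top]=0,\qquad \mathrm E[\psi_1\psi_1^{\mathsf H}]=\frac{\mathrm E[t\,w^2(t)]}{p\,\omega_2^2}\,I=\frac{\omega_1}{\sigma\omega_2^2}\,I.$$

Next, $(xx^{\mathsf H})^\circ=tU$, where $U=(uu^{\mathsf H})^\circ$ is independent of $t$ and has mean zero. For any matrix $H$, we have $\operatorname{Tr}(UH)=u^{\mathsf H}H^\circ u$, so (1) gives $\mathrm E[\operatorname{Tr}(UH)U]=H^\circ/(p(p+1))$. Consequently,

$$\begin{aligned}
\mathrm E\big[\operatorname{Tr}(\psi_2H)\,\psi_2\big]&=\zeta_1H^\circ+\lambda_2^{-2}\,\mathrm E\big[(\rho(t)-b)^2\big]\operatorname{Tr}(H)I\\
&=\zeta_1H+\zeta_2\operatorname{Tr}(H)I.
\end{aligned}$$

Since $\operatorname{Tr}(\psi_2H)=\operatorname{vec}(\psi_2)^{\mathsf H}\operatorname{vec}(H)$, this says that $\operatorname{vec}(\psi_2)$ has covariance $\zeta_1I+\zeta_2\operatorname{vec}(I)\operatorname{vec}(I)^{\mathsf H}$.

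The map (4) multiplies the location error by $(\sigma\Sigma)^{1/2}$ and the vectorized scatter error by $(\Sigma^{1/2})^\top\otimes\Sigma^{1/2}$. The two covariances then become $\Gamma_\mu$ and $\Gamma_\Sigma$. Finally, $\operatorname{vec}(X)^\top=\operatorname{vec}(X)^{\mathsf H}K$ for every Hermitian $X$, so $\xi_2$ has pseudo-covariance $\Gamma_\Sigma K$. This proves Theorem 3. ■

#### 4) COMMENTS

The proof above does not depend on the following remarks.

*Remark 1:* The maximum-breakdown tuning in [4] depends on $n$. It uses $b_n=b+O(1/n)$ and a scale $\sigma_n$ with $\mathrm E[\rho(d/\sigma_n)]=b_n$. Theorem 3 holds for this tuning when (A0) and (A1) hold at the limiting pair $(b,\sigma)$. Indeed, $\lambda_2>0$ gives $\sigma/\sigma_n=1+O(1/n)$, and replacing $\sigma$ by $\sigma_n$ only multiplies $\widehat\Sigma_n$ by this factor. Replacing $b$ by $b_n$ in (2) leaves the proof of Theorem 2 valid and changes the left side of (9) to $O(1/n)$. Neither change affects the limit.

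*Remark 2:* Property (5) follows from the other assumptions, so the result does not depend on how a common point of decrease is defined. To see this, note that $\omega_2$ is a positive multiple of $\int_0^\infty(s^pw(s))'\varphi(s)\,\mathrm ds$. Let $W=\{s>0:w(s)>0\}$. At any other $s>0$, $w$ attains its minimum, so $w=w'=0$. Also, $s^pw(s)$ vanishes at both ends of each component of $W$. If $\varphi$ were constant on every component, then $\omega_2$ would be zero. Hence, some $t_0\in W$ has no neighborhood on which $\varphi$ is constant, and this $t_0$ satisfies (5).

*Remark 3:* An alternative set of bounded-variation assumptions, called (A2), is proposed in [4], with the proof left open. That variant is not part of [4, Th. 5], and it is not treated here.

### D. INFLUENCE FUNCTION

The influence function at $z$ is the right derivative, at $\epsilon=0$, of the estimate at $(1-\epsilon)F+\epsilon\Delta_z$, where $\Delta_z$ is the point mass at $z$. Lemma 3 applies to these distributions just as it does to empirical ones.

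*Theorem 4 (Influence function):* Under (A0) and (A1), with $z_c=z-\mu$ and $d_z=d(z,\mu,\Sigma)$, the influence functions exist and are

$$\begin{aligned}
\mathrm{IF}(z;\mu,F)&=\frac{w(d_z/\sigma)}{\omega_2}\,z_c,\\
\mathrm{IF}(z;\Sigma,F)&=\frac{\rho(d_z/\sigma)-b}{\lambda_2}\,\Sigma+\frac{2p(p+1)\,w(d_z/\sigma)}{\sigma\lambda_1}\Big(z_cz_c^{\mathsf H}-\frac{d_z}{p}\,\Sigma\Big).
\end{aligned}$$

*Proof:* See Appendix B. ■

The scatter formula is that of [4, Th. 6]. The location formula printed in that theorem has an extra factor of two. The one above agrees with the calculation in [4, Appendix B] and with $\Gamma_\mu$.

## V. CONCLUSION

The joint asymptotic normality of complex-valued $S$-estimators has been derived from their definition under the original assumptions (A0) and (A1). The global part of the proof consists of identity (7) and one compactness argument for affine maps. The local part consists of one mean-value identity with an explicit derivative. Together, they replace the real embedding, the auxiliary estimators, and the appeals to the real-valued theory, and they also yield the influence functions.

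## APPENDIX

### A. PROOF OF LEMMA 2

Let $\eta=(m,H)$ and $v=\eta x=Hx+m$. At $z=x$, the derivative of $\|z\|^2$ in the direction $v$ is

$$\delta=2x^{\mathsf H}Hx+x^{\mathsf H}m+m^{\mathsf H}x.$$

Substitute $x=\sqrt t\,u$, discard the terms that vanish by phase invariance, and apply (1). With $w$ and $w'$ evaluated at $t$, the expected derivatives of $w(\|z\|^2)z$, $\rho(\|z\|^2)$, and $w(\|z\|^2)zz^{\mathsf H}$ are, respectively,

$$\begin{aligned}
\mathrm E[wv+w'\delta x]&=\mathrm E[w]\,m+\frac{\mathrm E[tw']}{p}\,m=\omega_2m,\\
\mathrm E[w\delta]&=\frac{2\lambda_2}{p}\operatorname{Tr}(H),\\
\mathrm E\big[w(vx^{\mathsf H}+xv^{\mathsf H})+w'\delta\,xx^{\mathsf H}\big]&=\frac{2\,\mathrm E[tw]}{p}\,H+\frac{2\,\mathrm E[t^2w']}{p(p+1)}\big(H+\operatorname{Tr}(H)I\big).
\end{aligned}$$

The traceless part of the last line is $\lambda_1H^\circ/(p(p+1))$. Inserting these expressions in (8) gives

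$$\mathrm E\big[\psi'(x)[\eta x]\big]=\big(m,\ 2H^\circ+2\operatorname{Tr}(H)I/p\big)=(m,2H).$$

### B. PROOF OF THEOREM 4

In the standardized model, take any $\epsilon_n\downarrow0$, and let $F_n=(1-\epsilon_n)F+\epsilon_n\Delta_z$. Then $F_n\to F$ weakly and $\bar\psi_n=\epsilon_n\psi(z)$. The estimate at $F$ is $(0,I)$ by Theorem 1, so Lemma 3 shows that the influence function is $\psi(z)$. Evaluating (8) at $(\sigma\Sigma)^{-1/2}z_c$ and applying the linear part of (4) gives the stated formulas.
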